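# The Mismatch of Optimal Fixed-Rate Lossy Codes: A Relative Entropy Law and a Sharp Hellinger Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-stage schemes for joint lossy coding and model identification compress a source $\mu$ with a codebook that is optimal for an estimate $\nu$. Their analysis bounds the resulting loss by the total variational distance between the two. This work asks how an optimal codebook really behaves on the wrong source. For arbitrary memoryless sources and any bounded distortion measure, we show that *every* optimal rate-$R$ codebook for $\nu$ asymptotically achieves, on $\mu$, the distortion-rate function of $\mu$ at rate $R$ minus the relative entropy. At every block length $n$, its excess distortion is $O(H^2+H/\sqrt n)$, where $H$ is the Hellinger distance and the constant depends only on $R$ and the distortion bound. Both results are sharp, and both fail for codebooks that are only asymptotically optimal. The finite-length bounds come from a competitive optimality inequality: no codebook of the same size beats an optimal one by more than $t$ in total distortion, except with probability exponentially small in $t$, uniformly in $n$. As an application, the $n$-order distortion redundancy of the skeleton scheme of Silva and Derpich on regular parametric classes is $O(1/n)$, improving the known $O(1/\sqrt n)$.

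**Keywords:** fixed-rate lossy source coding; quantizer mismatch; competitive optimality; relative entropy; Hellinger distance; joint coding and modeling

## 1. Introduction

The cost of a wrong model is one of the basic facts of lossless coding. A Shannon code designed for a memoryless source $\nu$ and used on $\mu$ wastes the relative entropy $K(\mu\|\nu)$ per letter [1]. Such a code is also competitively optimal: the probability that another code is shorter by $t$ bits decays exponentially in $t$ [1,2]. Both facts come from the correspondence between code lengths and probabilities.

Fixed-rate lossy codes have no such correspondence. This led Raginsky [3] to propose a scheme that describes the source explicitly. Its first stage sends a density estimate $\nu$, and its second stage uses an optimal codebook for $\nu$. Silva and Derpich [4] proved that uniform coding and identification are possible exactly for the $L_1$-totally bounded classes, and obtained convergence rates with the skeleton estimator. Both papers control the second stage with a mismatch inequality that goes back to Gray, Neuhoff and Shields [5]. It is linear in the distance between $\mu$ and $\nu$, so the resulting distortion redundancy has the same order as the estimation error.

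That inequality treats an optimal codebook like any nearly optimal one, and at first sight it must. When $\mu\ne\nu$, the typical blocks of $\mu$ have exponentially small probability under $\nu$. A designer can ignore them and remain exponentially close to the optimum. The question of this paper is whether an *optimal* design can ignore them. The answer is that it cannot.

Finer mismatch results are known in other settings. At high resolution, Bucklew [6] determined the fixed-rate loss, and relative entropy appears in the work of Li, Chaddha and Gray [7] and of Gray and Linder [8]. At a fixed rate and large block length, there are exact formulas for random codebooks [9,10], and Kontoyiannis [11] constructed variable-length lossy codes that are pointwise optimal up to logarithmic terms. On finite alphabets, specially constructed universal codes have redundancy $O(\log n/n)$; see [12] and the discussion in [13]. Chou, Effros and Gray [14] obtained this order for parametric classes by *assuming* that the mismatch of optimal codes is locally quadratic. To our knowledge, the linear bound has remained the only general guarantee for optimal codebooks at a fixed rate.

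### Contributions of This Work

Theorem 1 is a competitive optimality inequality for every optimal, or even locally optimal, codebook. Theorem 2 shows that mismatch costs at most the relative entropy in rate, as in lossless coding. Theorem 3 gives the worst-case order of the mismatch at finite block length. It shows that quadratic mismatch always holds up to a term $H/\sqrt n$, which cannot be removed. These theorems need no smoothness, no finite alphabet, and no condition on the distortion-rate function.

The proofs combine two known techniques. The first compares the gain from inserting a codeword with the loss from deleting one. Graf, Luschgy and Pagès [15] used it in fixed dimension to study optimal quantizers under a mismatched distortion measure, and they too found that exact and asymptotic optimality behave differently. It also underlies local search for the $k$-median problem [16]. The second technique is the entropy method [17], which here makes the comparison independent of the block length.

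Section 2 fixes notation. Section 3 states the main results, Section 4 shows that they are sharp, and Section 5 applies them to joint coding and modeling. Sections 6 and 7 summarize and conclude, and Section 8 contains the proofs.

## 2. Preliminaries

### 2.1. Basic Definitions

Let $\mathbb X$ and $\hat{\mathbb X}$ be Polish spaces and let $\rho:\mathbb X\times\hat{\mathbb X}\to[0,1]$ be measurable. Any bounded distortion measure can be rescaled to this range. Put $\rho^n(x,y)=\sum_{i=1}^n\rho(x_i,y_i)$. Logarithms are natural, and $t_+=\max\{t,0\}$.

For probability measures $\mu$ and $\nu$, we write $V(\mu,\nu)$ for the total variational distance, $K(\mu\|\nu)$ for the relative entropy, and
$$H^2(\mu,\nu)=\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2$$
for the squared Hellinger distance. We use the standard inequalities $V\le H$, $H^2\le K\le\chi^2$, and $H^2(\mu^n,\nu^n)\le nH^2(\mu,\nu)$.

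### 2.2. Optimal and Stable Codebooks

A codebook of size $M$ is a list $\mathcal C=(c_1,\dots,c_M)$ in $\hat{\mathbb X}^n$, with repetitions allowed. Its rate is $(\log M)/n$. With nearest-neighbor encoding, its total distortion at $x\in\mathbb X^n$ and its average distortion per letter are
$$\rho_{\mathcal C}(x)=\min_j\rho^n(x,c_j),\qquad D_\mu(\mathcal C)=\tfrac1n\,\mathbb E_{\mu^n}\rho_{\mathcal C}.$$
Changing one coordinate of $x$ changes $\rho_{\mathcal C}(x)$ by at most $1$.

For $R\geq0$, the $n$-order operational distortion-rate function $D^n_\mu(R)$ is the infimum of $D_\mu(\mathcal C)$ over codebooks of size at most $e^{nR}$. By the source coding theorem [18] (Chapter 9), for $R>0$ it is bounded below by, and converges to,
$$D_\mu(R)=\inf\{\mathbb E\rho(X,Y):X\sim\mu,\ I(X;Y)\le R\}.$$
This function is continuous on $(0,\infty)$.

**Definition 1.** *Let $\mathcal C$ have size $M\ge2$ and rate $R$. It is* optimal *for $\nu$ if $D_\nu(\mathcal C)=D^n_\nu(R)$. It is* stable *for $\nu$ if no replacement of a single codeword lowers $\mathbb E_{\nu^n}\rho_{\mathcal C}$ by more than $1/M$.*

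Every codebook with $D_\nu(\mathcal C)\le D_\nu^n(R)+1/(nM)$ is stable. Thus optimal codebooks are stable, and stable codebooks always exist. The constant in our bounds is
$$\kappa=\kappa(R)=33\max\{1,R^{-1/2}\}.$$

## 3. The Mismatch of Optimal Codebooks

### 3.1. Competitive Optimality

**Theorem 1.** *Let $\mathcal C$ be stable for $\nu$, with size $M$ and rate $R$. Let $\mathcal B$ be any codebook of size $m$, and put $\Delta=(\rho_{\mathcal C}-\rho_{\mathcal B})_+$. Then*
$$\mathbb E_{\nu^n}\,e^{\Delta/\kappa}\le 1+\frac mM. \tag{1}$$
*Consequently, for every probability measure $P$ on $\mathbb X^n$ with density $w=dP/d\nu^n$,*
$$\mathbb E_P\Delta\le\kappa\Big[\log2+\mathbb E_P\log\Big(1+\frac mM\,w\Big)\Big], \tag{2}$$
*and, if $m\le M$,*
$$\mathbb E_P\Delta\le\kappa\big[\log 2+K(P\|\nu^n)\big]. \tag{3}$$

See Section 8.1 for the proof. The quantity $\Delta$ is a total distortion, not divided by $n$. The measure $P$ may have arbitrary memory.

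**Remark 1.** By (1), for all $d$ and all $t\ge0$,
$$\nu^n(\rho_{\mathcal C}>d+t)\le\inf_{\mathcal B\text{ of size }M}\nu^n(\rho_{\mathcal B}>d)+2e^{-t/\kappa}.$$
A codebook designed for average distortion is therefore nearly optimal for the excess-distortion probability, at all thresholds at once. By (3), every stable codebook is also within $(\kappa\log2)/n$ of $D^n_\nu(R)$.

### 3.2. Main Results

The first result measures the mismatch as a loss in rate.

**Theorem 2.** *Write $K=K(\mu\|\nu)$.*

*(i) Let $\mathcal C$ be stable for $\nu$, with rate $R\ge K$, and let $v=\operatorname{Var}_\mu(\log\frac{d\mu}{d\nu})$. Then*
$$D_\mu(\mathcal C)\le D^n_\mu(R-K)+\kappa\Big(\frac12\sqrt{\frac vn}+\frac2n\Big). \tag{4}$$

*(ii) Let $R,\alpha>0$, and let $\mathcal C_n$ be codebooks of length $n$ and size $\lfloor e^{nR}\rfloor$ with*
$$D_\nu(\mathcal C_n)\le D^n_\nu(R)+O(e^{-n\alpha}). \tag{5}$$
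*Then, for every $\mu$ with $K<\min\{R,\alpha\}$,*
$$\limsup_{n\to\infty}D_\mu(\mathcal C_n)\le D_\mu(R-K). \tag{6}$$
*In particular, every sequence of optimal codebooks satisfies (6) whenever $K<R$.*

See Section 8.2 for the proof. The second result measures the mismatch as a loss in distortion. It does not require $\mu\ll\nu$.

**Theorem 3.** *Let $\mathcal C$ have size $M\geq2$ and rate $R$, let $\mu$ and $\nu$ be arbitrary, and write $H=H(\mu,\nu)$. If $\mathcal C$ is stable for $\nu$, then*
$$D_\mu(\mathcal C)-D^n_\mu(R)\le\kappa\Big(10H^2+\frac1n\Big). \tag{7}$$
*If $\mathcal C$ is optimal for $\nu$, then also*
$$D_\mu(\mathcal C)-D^n_\mu(R)\le10\,\kappa\Big(H^2+\frac H{\sqrt n}\Big). \tag{8}$$

See Section 8.3 for the proof.

## 4. Sharpness of the Bounds

### 4.1. The Relative Entropy Law Is Attained

Let $\mathbb X=\hat{\mathbb X}$ be a compact metrizable abelian group with Haar probability measure $\nu$. Let $\rho(x,y)=\varrho(x-y)$, with $\varrho$ continuous and not constant. For $s>0$, let $\gamma$ be the probability measure proportional to $e^{-s\varrho}\,d\nu$, and put $R=K(\gamma\|\nu)>0$.

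**Proposition 1.** *Let $\mu=Q*\gamma$ for some probability measure $Q$, and suppose that $K=K(\mu\|\nu)<R$. Then there are optimal codebooks $\mathcal C_n$ for $\nu$, of size $\lfloor e^{nR}\rfloor$, with $D_\mu(\mathcal C_n)\to D_\mu(R-K)$.*

See Section 8.4 for the proof.

**Remark 2.** For the uniform binary source with Hamming distortion and $0<R<\log2$, Proposition 1 covers every $\mu$ with $K<R$. For small $K$, the limiting mismatch is
$$D_\nu(R)-D_\nu(R+K)\sim2|D_\nu'(R)|\,H^2.$$
Since $|D'_\nu(R)|\sim(8R)^{-1/2}$ as $R\to0$, the growth of $\kappa$ at low rates is also of the right order.

### 4.2. Asymptotic Optimality Is Not Enough

By Theorem 2(ii), optimizing a codebook to precision $e^{-n\alpha}$ protects it on a relative entropy ball of radius $\alpha$. This radius cannot be enlarged. Let $h_2$ be the binary entropy function.

**Proposition 2.** *Consider Hamming distortion and $\nu=\mathrm{Bern}(p)$, with $0<p<1/2$ and $h_2(p)<R<\log2$.*

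*(i) For every sufficiently small $\alpha>0$, there is a sequence satisfying (5) for which (6) fails at sources with $K<R$ and $K$ arbitrarily close to $\alpha$.*

*(ii) There are codebooks of size $\lfloor e^{nR}\rfloor$ with $D_\nu(\mathcal C_n)=O(e^{-2\sqrt n})$ such that, for every $\mu=\mathrm{Bern}(q)$ with $q<p$,*
$$\liminf_{n\to\infty}\big[D_\mu(\mathcal C_n)-D^n_\mu(R)\big]\ge V(\mu,\nu).$$

See Section 8.5 for the proof.

### 4.3. The Finite-Length Terms Are Necessary

**Proposition 3.** *Consider Hamming distortion, $\nu=\mathrm{Bern}(1/2)$ and $\mu_\pm=\mathrm{Bern}(1/2\pm\delta)$. Let $n$ be a multiple of $4$, $M=3\cdot2^{n-2}$, and $R=(\log M)/n$, so that $1/2<R<1$.*

*(i) There is an optimal codebook $\mathcal C$ for $\nu$ such that, for $0<\delta\le1/(2\sqrt n)$,*
$$D_{\mu_+}(\mathcal C)-D^n_{\mu_+}(R)\ge\frac{\delta}{6\sqrt n}\ge\frac{H(\mu_+,\nu)}{12\sqrt n}.$$

*(ii) Let $\delta=1/(12\sqrt n)$. Every rule that selects a codebook of size $M$ from $n$ training samples has expected distortion at least $D^n_\mu(R)+1/(432n)$ for some $\mu\in\{\mu_+,\mu_-\}$.*

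See Section 8.6 for the proof.

**Remark 3.** The term $H^2$ is also needed at each $n$. Take $\rho(x,y)=xy$ on $\{0,1\}^2$ and $\nu=\mathrm{Bern}(0)$. The codebook that repeats the all-ones word is optimal for $\nu$, and its mismatch on $\mathrm{Bern}(\epsilon)$ is $\epsilon\ge H^2/2$.

Hence, for $n$ and $M$ as in Proposition 3 and $0<\eta\le1$, the largest mismatch of an optimal codebook, over all $\rho,\mu,\nu$ with $H(\mu,\nu)\le\eta$, lies between two absolute constant multiples of $\eta^2+\eta/\sqrt n$.

## 5. Joint Coding and Modeling: The Parametric Scenario

In the scheme $\mathcal C^{n,n}$ of [3,4], a training block $Z^n\sim\mu^n$ determines a quantized estimate $\hat\mu$. An independent source block is then encoded with an optimal codebook for $\hat\mu$. We only require that codebook to be stable. If its rate is $R$, conditioning on $Z^n$ and applying (7) gives, for any first stage,
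$$D_\mu(\mathcal C^{n,n})-D^n_\mu(R)\le\kappa\Big(10\,\mathbb E H^2(\hat\mu,\mu)+\frac1n\Big). \tag{9}$$
The corresponding bound in [4] (Remark 1) is a multiple of $\mathbb EV(\hat\mu,\mu)$.

**Corollary 1.** *Let $\mathcal F=\{\mu_\theta:\theta\in\Theta\}$ be a class of densities, with $\Theta\subset\mathbb R^k$ bounded and $\theta\mapsto\mu_\theta$ locally uniformly Lipschitz in $V$, as in [4] (Theorem 4). Assume that $H\le A\cdot V$ on $\mathcal F\times\mathcal F$ for some constant $A$. For any $R>0$, the skeleton scheme with precision $1/\sqrt n$ and second-stage size $\lfloor e^{nR}\rfloor$ satisfies*
$$\sup_{\mu\in\mathcal F}\big[D_\mu(\mathcal C^{n,n})-D^n_\mu(R)\big]=O(\log n/n).$$
*If the Yatracos class of $\mathcal F$ has finite VC dimension, the bound is $O(1/n)$.*

See Section 8.7 for the proof.

The bounds proved in [4] for the same scheme are $O(\sqrt{\log n/n})$ and $O(1/\sqrt n)$. The identification error and the $O(\log n/n)$ rate overhead are unchanged. The added assumption holds, for example, for a minimal exponential family with $\Theta$ compact in the interior of the natural parameter space, where both distances are comparable to $\|\theta-\theta'\|$.

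The sources in Proposition 3(ii) can be realized as densities that are constant on each half of $[0,1]$. Thus the order $1/n$ cannot be improved uniformly over $R\in[1/2,1]$ by any choice of the two stages.

## 6. Summary of the Results

- Optimal and stable fixed-rate codebooks are competitively optimal, with exponential tails that do not depend on the block length (Theorem 1).
- Mismatch costs an optimal codebook at most the relative entropy in rate, and this cost is attained (Theorem 2 and Proposition 1).
- The exponent of the optimization error determines the radius on which this guarantee holds (Theorem 2 and Proposition 2).
- The worst-case mismatch at block length $n$ has order $H^2+H/\sqrt n$ (Theorem 3, Proposition 3 and Remark 3).
- On regular parametric classes, the redundancy bounds of the skeleton scheme can be squared (Corollary 1).

## 7. Conclusions

Optimizing a codebook for one source forces it to serve the nearby sources as well. A codebook of rate slightly below $R-K$ for $\mu$ takes up less than a fraction $e^{-nK}$ of the available codewords. This is about the probability under $\nu$ of the blocks it serves, so an optimal design cannot afford to do worse on those blocks.

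We do not claim equality in (6) for every pair of sources. Finding the exact limiting distortion outside the symmetric case of Proposition 1 remains open, as does extending Theorem 1 to unbounded distortion measures.

## 8. Proofs of Results

### 8.1. Theorem 1

We use the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $u:\mathbb X^n\to\mathbb R$ be bounded and measurable, and suppose that changing one coordinate changes $u$ by at most $2$. If $p=\nu^n(u>0)\le e^{-nr}$ with $0<r\le1$, then*
$$\mathbb E_{\nu^n}\big[e^{\sqrt r\,u_+/10}-1\big]\le p.$$

**Proof of Theorem 1.** Put $r=\min\{1,R\}$ and $a=11/\sqrt r=\kappa/3$. Then $1/M\le e^{-nr}$. Unmarked expectations are under $\nu^n$.

*Deleting a codeword.* Let $\mathcal C_{-j}$ be $\mathcal C$ without its $j$th entry, and put $u_j=\rho_{\mathcal C_{-j}}-\rho^n(\cdot,c_j)$. Then $\rho_{\mathcal C_{-j}}=\rho_{\mathcal C}+(u_j)_+$. The sets $\{u_j>0\}$ are disjoint, so one of them has probability at most $1/M$. Fix such a $j$. Lemma 1 and $t\le e^t-1$ give
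$$\mathbb E(u_j)_+\le\frac{10}{\sqrt r\,M}. \tag{10}$$

*Inserting a codeword.* For $y\in\hat{\mathbb X}^n$, put $g_y=(\rho_{\mathcal C}-\rho^n(\cdot,y))_+$. After $c_j$ is replaced by $y$, the total distortion is
$$\min\{\rho_{\mathcal C_{-j}},\rho^n(\cdot,y)\}\le\rho_{\mathcal C}-g_y+(u_j)_+.$$
Stability and (10) therefore imply
$$\mathbb Eg_y\le\mathbb E(u_j)_++\frac1M\le\frac aM. \tag{11}$$

*An exponential moment.* Put $\xi=\min\{g_y,a\}/a$ and $\zeta=(g_y-a)_+/a$. Since $0\le\xi\le1$, inequality (11) gives $\mathbb E(e^\xi-1)\le(e-1)/M$.

By Markov's inequality, $\nu^n(g_y>a)\le1/M$. Lemma 1 thus applies to $\rho_{\mathcal C}-\rho^n(\cdot,y)-a$. As $1/a\le\sqrt r/10$, it gives $\mathbb E(e^\zeta-1)\le1/M$. Since $g_y/\kappa=(\xi+\zeta+0)/3$, convexity yields
$$\mathbb E\big(e^{g_y/\kappa}-1\big)\le\frac13\Big(\frac{e-1}M+\frac1M\Big)\le\frac1M.$$
Now $\Delta=\max_{y\in\mathcal B}g_y$, so $e^{\Delta/\kappa}-1\le\sum_{y\in\mathcal B}(e^{g_y/\kappa}-1)$. This proves (1).

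*Changing the measure.* Let $U=(M/m)(e^{\Delta/\kappa}-1)$, so that $\mathbb EU\le1$. On $\{w>0\}$,
$$\frac\Delta\kappa=\log\Big(1+\frac mMU\Big)\le\log\Big(1+\frac mMw\Big)+\log\Big(1+\frac Uw\Big).$$
By Jensen's inequality, the last term has $P$-expectation at most $\log(1+\mathbb EU)\le\log 2$. This proves (2). If $m\le M$, Jensen's inequality also gives
$$\mathbb E_P[\Delta/\kappa-\log w]\le\log\mathbb Ee^{\Delta/\kappa}\le\log2,$$
which is (3). □

### 8.2. Theorem 2

**Proof.** Let $L=\log(d\mu^n/d\nu^n)$. Under $\mu^n$, it is a sum of $n$ i.i.d. integrable terms with mean $K$.

(i) We may assume $v<\infty$. Let $\mathcal B$ have size $m\le e^{n(R-K)}$. Then
$$\log\Big(1+\frac mMe^L\Big)\le\log2+(L-nK)_+.$$
Moreover, $\mathbb E_{\mu^n}(L-nK)_+=\frac12\mathbb E_{\mu^n}|L-nK|\le\frac12\sqrt{nv}$. By (2),
$$n\big[D_\mu(\mathcal C)-D_\mu(\mathcal B)\big]\le\kappa\big(2\log2+\tfrac12\sqrt{nv}\big).$$
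Taking the infimum of $D_\mu(\mathcal B)$ proves (4).

(ii) Fix $\epsilon>0$ with $K+2\epsilon<\min\{R,\alpha\}$, and put $M=\lfloor e^{nR}\rfloor$. Choose codebooks $\mathcal B_n$ of size $m\le e^{n(R-K-2\epsilon)}$ with $D_\mu(\mathcal B_n)\to D_\mu(R-K-2\epsilon)$. Put $\Delta=(\rho_{\mathcal C_n}-\rho_{\mathcal B_n})_+$.

Partition $\mathbb X^n$ by assigning each block to its first nearest codeword in $\mathcal C_n$. The union $E$ of the $m$ cells of smallest $\nu^n$-probability satisfies $\nu^n(E)\le m/M$. Replace their codewords by those of $\mathcal B_n$. The new codebook has total distortion at most $\rho_{\mathcal C_n}-\Delta+n\mathbf 1_E$, and average distortion at least $D^n_\nu(R)$. Hence (5) gives
$$\tfrac1n\mathbb E_{\nu^n}\Delta\le m/M+O(e^{-n\alpha}).$$
Since $0\le\Delta\le n$,
$$D_\mu(\mathcal C_n)-D_\mu(\mathcal B_n)\le e^{n(K+\epsilon)}\big[m/M+O(e^{-n\alpha})\big]+\mu^n\big(L>n(K+\epsilon)\big).$$
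The first term tends to zero by the choice of $\epsilon$, and the second by the law of large numbers. Letting $\epsilon\downarrow0$ proves (6). □

### 8.3. Theorem 3

**Proof.** *Truncation.* Let $f$ and $g$ be densities of $\mu$ and $\nu$ with respect to a common measure. Put $S=\{f>4g\}$ and $\epsilon=\mu(S)$. On $S$ we have $(\sqrt f-\sqrt g)^2\ge f/4\ge g$, so $\epsilon\le4H^2$.

Let $X\sim\mu^n$. Form $X'$ by replacing each coordinate that lies in $S$ with an independent sample from $\nu$. The number $T$ of replacements is binomial with parameters $(n,\epsilon)$. The block $X'$ has law $(\mu')^n$, where
$$\frac{d\mu'}{d\nu}=\ell+\epsilon,\qquad \ell=\frac fg\,\mathbf 1_{S^c}.$$
Outside $S$ we have $(\sqrt f+\sqrt g)^2\le9g$. Therefore
$$\chi^2(\mu'\|\nu)=\operatorname{Var}_\nu\ell\le\mathbb E_\nu(\ell-1)^2\le9\int_{S^c}(\sqrt f-\sqrt g)^2+\nu(S)\le9H^2. \tag{12}$$
Let $\mathcal B$ have size $M$, and put $u=\rho_{\mathcal C}-\rho_{\mathcal B}$. Changing one coordinate changes $u$ by at most $2$, so
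$$u_+(X)\le u_+(X')+2T. \tag{13}$$

*Proof of (7).* By (3), (12) and (13),
$$\mathbb E_{\mu^n}u_+\le\kappa(\log2+9nH^2)+8nH^2\le\kappa(1+10nH^2).$$
Divide by $n$ and take the infimum of $D_\mu(\mathcal B)$.

*Proof of (8).* If $nH^2>1/9$, then $1/n<3H/\sqrt n$, and (8) follows from (7). Suppose that $nH^2\le1/9$. Expanding the exponential in (1) gives
$$\mathbb E_{\nu^n}u_+^2\le2\kappa^2,\qquad\mathbb E_{\nu^n}u_+^4\le24\kappa^4.$$
By the Cauchy–Schwarz inequality and (12),
$$\mathbb E\,u_+(X')^2\le(1+9H^2)^{n/2}\sqrt{24}\,\kappa^2\le\sqrt{24e}\,\kappa^2.$$
Also, $n\epsilon\le4/9$, so $\mathbb ET^2\le n\epsilon+(n\epsilon)^2<1$. From (13) and $\kappa\ge33$,
$$\|u_+\|_{L_2(\mu^n)}\le(24e)^{1/4}\kappa+2\le3\kappa.$$

Now choose $\mathcal B$ with $D_\mu(\mathcal B)\le D^n_\mu(R)+\tau$, where $0<\tau\le1/(nM)$. This codebook is stable for $\mu$. Exchanging $(\mathcal C,\nu)$ with $(\mathcal B,\mu)$ in the preceding estimates gives
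$$\mathbb E_{\mu^n}(-u)_+^2\le2\kappa^2,\qquad \mathbb E_{\nu^n}(-u)_+^2\le9\kappa^2.$$
Thus $u$ has second moment at most $11\kappa^2$ under both $\mu^n$ and $\nu^n$.

Optimality of $\mathcal C$ gives $\mathbb E_{\nu^n}u\le0$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{\mu^n}u\le\int u\,d(\mu^n-\nu^n)\le H(\mu^n,\nu^n)\big(\|u\|_{L_2(\mu^n)}+\|u\|_{L_2(\nu^n)}\big)\le2\sqrt{11}\,\kappa\sqrt n\,H.$$
Divide by $n$ and let $\tau\downarrow0$. □

### 8.4. Proposition 1

**Proof.** Put $d=\int\varrho\,d\gamma$ and $Z=\int e^{-s\varrho}d\nu$, so that $R=-sd-\log Z$.

Let $Y\sim Q$ and $N\sim\gamma$ be independent, and put $X=Y+N$. Then $X\sim\mu$, $\mathbb E\rho(X,Y)=d$, and
$$I(X;Y)+K=\mathbb E\,K(P_{X|Y}\|\nu)=R.$$
Hence $D_\mu(R-K)\le d$.

For any pair $(X,Y)$ with $X\sim\nu$, comparing $P_{X|Y=y}$ with the translate of $\gamma$ by $y$ gives the Shannon lower bound
$$I(X;Y)=\mathbb E\,K(P_{X|Y}\|\nu)\ge-s\,\mathbb E\rho(X,Y)-\log Z=R+s\big(d-\mathbb E\rho(X,Y)\big).$$
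Hence $D_\nu(R)\ge d$.

An optimal codebook $\mathcal C$ for $\nu$ exists by compactness. All its translates $\mathcal C+t$, with $t\in\mathbb X^n$, are optimal too. By translation invariance,
$$\int D_\mu(\mathcal C+t)\,d\nu^n(t)=D_\nu(\mathcal C)\ge d.$$
So some translate $\mathcal C_n$ has $D_\mu(\mathcal C_n)\ge d\ge D_\mu(R-K)$. Theorem 2(ii) supplies the matching upper bound. □

### 8.5. Proposition 2

**Proof.** Let $b\in(p,1/2)$ satisfy $h_2(b)=R$. For $a\in(0,p)$, let $\mathcal C_n$ consist of the words with weight in $[an,bn]$. For large $n$ this set is nonempty, and it has at most $e^{nR}$ elements. Pad it with repetitions to size $\lfloor e^{nR}\rfloor$.

Let $\mu=\mathrm{Bern}(q)$ with $q<p$. A block of weight $W$ has total distortion at least $an-W$, so $D_\mu(\mathcal C_n)\ge a-q$. On the other hand,
$$h_2(q)+K=q\log\frac1p+(1-q)\log\frac1{1-p}<h_2(p)<R.$$
Thus $K<R$ and $D_\mu(R-K)=D_\mu(R)=0$.

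(i) For small $\alpha\le K(\mathrm{Bern}(b)\|\nu)$, choose $a$ with $K(\mathrm{Bern}(a)\|\nu)=\alpha$. Chernoff's bound gives $D_\nu(\mathcal C_n)\le2e^{-n\alpha}$. Inequality (6) fails for every $q<a$, and $K\downarrow\alpha$ as $q\uparrow a$.

(ii) Take $a=p-n^{-1/4}$. Hoeffding's inequality gives $D_\nu(\mathcal C_n)=O(e^{-2\sqrt n})$, while $a-q\to p-q=V(\mu,\nu)$. □

### 8.6. Proposition 3

**Proof.** Let $W$ be the weight of a block, and put $S=2W-n$ and $t=\delta\sqrt n\le1/2$. Let
$$A_\pm=\{W\text{ is odd},\ \pm S>0\}.$$
Because $4$ divides $n$, odd weight implies $|S|\ge2$, and flipping all bits exchanges $A_+$ and $A_-$. Each of these sets therefore has $2^{n-2}$ elements.

The complement of $A_\pm$ is a codebook of size $M$ with total distortion $\mathbf 1_{A_\pm}$. Every codebook of size $M$ omits at least a quarter of all blocks, so both complements are optimal for $\nu$.

We have $d\mu_\pm^n/d\nu^n=c\,e^{\pm\beta S}$, where
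$$c=(1-4\delta^2)^{n/2}\ge1-2t^2\ge\tfrac12,\qquad\beta=\operatorname{artanh}(2\delta)\ge2\delta.$$
Let $S'=\sum_{i<n}(2X_i-1)$. Under $\nu^n$ it is independent of the parity of $W$. When $W$ is odd, $|S|\ge\frac23|S'|$. Hölder's inequality and $\mathbb E(S')^4\le3(n-1)^2$ give $\mathbb E|S'|\ge\sqrt{(n-1)/3}\ge\sqrt n/2$. Hence $\mathbb E_{\nu^n}[|S|;W\text{ odd}]\ge\sqrt n/6$, and
$$\mu_+^n(A_+)-\mu_+^n(A_-)=c\,\mathbb E_{\nu^n}\big[\sinh(\beta|S|);W\text{ odd}\big]\ge\frac t6. \tag{14}$$

(i) Take $\mathcal C=A_+^c$ and compare it with $A_-^c$ using (14). The second inequality holds because $H^2(\mu_\pm,\nu)\le\chi^2(\mu_\pm\|\nu)=4\delta^2$.

(ii) Since $n$ is even, $\mu_\pm^n(W\text{ odd})=(1-(2\delta)^n)/2\le1/2$. Together with (14) and symmetry, this gives $nD^n_{\mu_\pm}(R)\le1/4-t/12$.

For any codebook $\mathcal C$ of size $M$, put $r_\pm=n[D_{\mu_\pm}(\mathcal C)-D^n_{\mu_\pm}(R)]\ge0$. Since $\mu_+^n+\mu_-^n\ge2c\,\nu^n$ and $t=1/12$,
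$$r_++r_-\ge\frac c2-\frac12+\frac t6\ge\frac t6-t^2=\frac1{144}.$$
The two laws of the training block satisfy $V(\mu_+^n,\mu_-^n)\le\sqrt n\,H(\mu_+,\mu_-)\le4t=1/3$. Integrating the last display against $\min\{\mu_+^n,\mu_-^n\}$ shows that the selected codebook satisfies
$$\mathbb E_{\mu_+^n}r_++\mathbb E_{\mu_-^n}r_-\ge\frac1{216}.$$
One of the two terms is at least $1/432$. □

### 8.7. Corollary 1

**Proof.** Let $G$ be the largest deviation between the empirical measure of $Z^n$ and $\mu$ over the Yatracos class of the skeleton. By [4] (Lemma 3 and Section 8.6),
$$V(\hat\mu,\mu)\le3/\sqrt n+4G,$$
where $\mathbb EG=O(\sqrt{\log n/n})$ uniformly in $\mu$, and $\mathbb EG=O(1/\sqrt n)$ under the VC assumption.

Changing one sample changes $G$ by at most $1/n$. The Efron–Stein inequality [17] therefore gives $\operatorname{Var}G\le1/n$. Hence
$$\mathbb EH^2(\hat\mu,\mu)\le A^2\big[(3/\sqrt n+4\,\mathbb EG)^2+16/n\big].$$
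Substitute this into (9). The second-stage rate tends to $R$, so $\kappa$ remains bounded. □

## Appendix A. Proof of Lemma 1

For bounded $F\ge0$, let $\operatorname{Ent}F=\mathbb E(F\log F)-\mathbb EF\log\mathbb EF$. Let $\mathbb E_i$ and $\operatorname{Ent}_i$ denote the same operations in coordinate $i$, with the other coordinates fixed. Under a product measure, entropy is subadditive [17] (Chapter 4):
$$\operatorname{Ent}F\le\sum_{i=1}^n\mathbb E\operatorname{Ent}_iF. \tag{A1}$$

We may assume $p>0$. Put
$$\lambda=\frac{\sqrt r}{20},\qquad\varphi=e^{\lambda(u-2)_+}-1,\qquad N^2=\mathbb E\big[e^{2\lambda u};u>0\big].$$
If $x'$ differs from $x$ in one coordinate, then $(u(x')-2)_+\le u_+(x)$. Consequently,
$$\varphi(x')-\varphi(x)\le e^{\lambda u_+(x)}-e^{\lambda(u(x)-2)_+}\le2\lambda\,e^{\lambda u(x)}\,\mathbf 1_{\{u(x)>0\}}. \tag{A2}$$

Fix all coordinates but the $i$th, and let $b$ be the supremum of $\varphi$ over that coordinate. For $z\in[0,1]$, the inequality $\log z\le z-1$ gives
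$$z^2\log z^2-z^2+1\le(1-z)^2(1+2z)\le3(1-z)^2.$$
Also, $\operatorname{Ent}_iF\le\mathbb E_i[F\log(F/t)-F+t]$ for every $t>0$. If $b>0$, take $F=\varphi^2$ and $t=b^2$, and use (A2), to get
$$\operatorname{Ent}_i(\varphi^2)\le3\,\mathbb E_i(b-\varphi)^2\le12\lambda^2\,\mathbb E_i\big[e^{2\lambda u};u>0\big].$$
The same bound is trivial if $b=0$. By (A1), $\operatorname{Ent}(\varphi^2)\le12n\lambda^2N^2$.

The function $\varphi$ vanishes outside a set of probability $p$, so Jensen's inequality gives
$$\operatorname{Ent}(\varphi^2)\ge\log(1/p)\,\mathbb E\varphi^2\ge nr\,\mathbb E\varphi^2.$$
The two bounds imply $\|\varphi\|_2\le(\sqrt3/10)N$.

Finally, $e^{\lambda u}\le e^{2\lambda}(\varphi+1)$ and $2\lambda\le1/10$. Taking $L_2$ norms on $\{u>0\}$,
$$N\le e^{1/10}\Big(\frac{\sqrt3}{10}N+\sqrt p\Big).$$
Since $e^{-1/10}-\sqrt3/10>0.73>1/\sqrt2$, we get $N^2\le2p$. Therefore $\mathbb E[e^{2\lambda u_+}-1]=N^2-p\le p$. □
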